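# Optimal Constants in Inductive Inference for Infinitely Many Initial Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inductive inference, as in Kolmogorov complexity, a bound that holds for infinitely many initial segments can be much smaller than any bound that holds for all of them. We study the worst-case number of errors or mindchanges on the first $n$ distinct functions of a recursively enumerable class of total recursive functions. Ambainis et al. proved that $n/2+o(n)$ prediction errors suffice for infinitely many $n$, and left open whether the constant $1/2$ can be lowered.

We show that the optimal constant is $1/3$. For every class and every $\varepsilon>0$, some strategy makes at most $(1/3+\varepsilon)n$ errors for infinitely many $n$. On one particular class, every strategy makes at least $n/3-o(n)$ errors for all $n$. Both bounds also hold for mindchanges in the identification of Gödel numbers. For the identification of indices in the given numbering, we lower the upper bound from $n-1$ to $n/2+o(n)$ and prove that this is optimal as well.

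## 1 Introduction

### 1.1 Kolmogorov complexity

Martin-Löf [6] showed that no infinite binary sequence has all of its prefixes maximally complex. If $h$ is recursive and $\sum 2^{-h(n)}$ diverges, then the complexity of the prefix of length $n$, given $n$, falls below $n-h(n)$ infinitely often. Bounds *for all $n$* and bounds *for infinitely many $n$* are therefore separate questions.

The same distinction arises in the inference of a class $U=\{\tau_1,\tau_2,\ldots\}$ of total recursive functions. Bārzdiņš and Freivalds [2] proved that $\tau_n$ can be predicted with $O(\log n)$ errors. The survey [3] explains how Martin-Löf's theorem produces a gap between the two kinds of bounds in that setting.

### 1.2 Inductive inference

A numbering may repeat a function many times. Ambainis, Apsītis, Calude, Freivalds, Karpinski, Larfeldt, Sala and Smotrovs [1] therefore measured the complexity of a strategy on the first $n$ *distinct* functions. Gold's identification by enumeration [4] gives the bound $n-1$. As a bound for all $n$, this is asymptotically optimal [1, Theorem 13].

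For infinitely many $n$, Theorem 14 of [1] gives $n/2+o(n)$ for prediction, and hence for Gödel numbers. It does not cover $\tau$-indices. The corresponding lower bound [1, Theorem 12] is linear, but its coefficient depends on the strategy, so it does not exclude upper bounds $\varepsilon n$ for every $\varepsilon>0$. That paper ends with the question whether $n/c$ is attainable for some $c>2$, after showing that no finite set of uniform strategies can attain it. We know of no later improvement of these bounds.

We prove that $n/c$ is attainable on every class if $c<3$, and is not if $c>3$. In the table, upper bounds hold for every class, some strategy and infinitely many $n$. Lower bounds hold for some class, every successful strategy and all $n$.

| | Upper bound in [1] | New upper bound | New lower bound |
|---|---|---|---|
| Prediction | $n/2+o(n)$ | $(1/3+\varepsilon)n$ | $n/3-o(n)$ |
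| Gödel numbers | $n/2+o(n)$ | $(1/3+\varepsilon)n$ | $n/3-o(n)$ |
| $\tau$-indices | $n-1$ | $n/2+o(n)$ | $n/2-o(n)$ |

The constant $1/3$ has an informal explanation. The distinct functions form a tree that is revealed over time. Against suitable predictors, a newly revealed path costs two functions for each error it forces. An older path costs at least one function per error. Where an older path catches up with a new one, the total cost is three. The main work is to show that such places cannot be avoided.

Several ingredients come from earlier work. From [1] we take the use of several predictors that treat nearby indices differently, and the two rules for forcing mindchanges of finitely many strategies (Theorems 14, 21 and 22 there). Weighted voting is from [2]. Saturating counters are a standard device in finite-memory prediction; see, for example, [7]. Finite injury and the speeding up of enumerations are standard in recursion theory [8]. For background on Kolmogorov complexity, see [5].

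## 2 Technical Preliminaries

We write $f|x$ for the sequence $(f(0),\ldots,f(x-1))$.

**Definition 1.** An *enumerated class* $(U,\tau)$ is a set $U=\{\tau_1,\tau_2,\ldots\}$ together with a numbering such that $\tau_i(x)$ is a total recursive function of $i$ and $x$. Throughout, $U$ is infinite.

**Definition 2.** A *strategy* is a partial recursive function on finite sequences of natural numbers. We use three criteria of success, each required for all $f\in U$.

1. *Identification of Gödel numbers (EX).* The hypotheses $F(f|x)$ are eventually defined and equal to one Gödel number of $f$. A *mindchange* is a change between successive hypotheses.
2. *Prediction (NV).* The value $F(f|x)$ is defined for all $x\ge1$ and equals $f(x)$ with finitely many exceptions, called *errors*.
3. *Identification of $\tau$-indices.* This is as in 1, but the final hypothesis must be an $i$ with $\tau_i=f$.

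As in [1], nothing is required on sequences that begin no function of $U$. In the lower bounds we skip undefined hypotheses when counting mindchanges. In the upper bounds all hypotheses on functions of $U$ are defined.

**Definition 3.** $F^{EX}_{U,\tau}(n)$, $F^{NV}_{U,\tau}(n)$ and $F^{\tau}_{U,\tau}(n)$ denote the largest number of mindchanges or errors of $F$, under the respective criterion, on the first $n$ distinct functions of $\tau$.

Our bounds rely on only one earlier result.

**Lemma 4** ([3]; see [1, Lemma 11]). *If $F$ predicts $U$, then some strategy $G$ identifies Gödel numbers for $U$ and satisfies $G^{EX}_{U,\tau}(n)\le F^{NV}_{U,\tau}(n)$ for all $n$.*

## 3 Optimal Linear Lower Bounds

**Theorem 5.**

*(a) There is an enumerated class such that every strategy $F$ identifying Gödel numbers for it satisfies $F^{EX}_{U,\tau}(n)\ge n/3-o(n)$.*

*(b) There is an enumerated class such that every strategy $F$ identifying its $\tau$-indices satisfies $F^{\tau}_{U,\tau}(n)\ge n/2-o(n)$.*

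*Both classes consist of 0-1 valued functions. The bounds hold for all $n$, with the term $o(n)$ depending on $F$.*

*Proof.* We give the two constructions together. Put $\kappa=2$ in (a) and $\kappa=1$ in (b). The required bound is $n/(\kappa+1)-o(n)$.

**The opponents.** Let $F_e(\sigma)$ be the output of the $e$-th strategy on the longest nonempty prefix of $\sigma$ on which it halts within $|\sigma|$ steps. If there is no such prefix, let $F_e(\sigma)$ be "?". The $F_e$ are uniformly total. Passing to $F_e$ preserves limits and adds at most one mindchange. Let $c_e(\sigma)$ be the number of mindchanges of $F_e$ along $\sigma$, including the change from "?".

**The numbering.** In this proof indices start from $0$. The positions of binary digits are called *slots*. Write $j\preceq u$ if $j$ is obtained from $u$ by replacing zero or more of its most significant ones by zeros.

Index $0$ is *active* from the start. At each stage $s=0,1,\ldots$ we may activate one index $j=i+2^p$, where $i$ is active, $2^p>i$, and slot $p$ has not been used before. We define
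$$\tau_u(s)=\begin{cases}1&\text{if some } j\preceq u\text{ is activated at stage }s,\\0&\text{otherwise.}\end{cases}$$
All sequences $\tau_u|s$ are known at the start of stage $s$, so an effective construction gives a recursive numbering.

Each $\tau_u$ equals $\tau_j$ for the largest eventually active $j\preceq u$. Different active indices give different functions. Hence the first $n$ distinct functions are $\tau_0$ and those activated in the $n-1$ lowest used slots.

Let $j=i+2^p$ be activated at stage $s$. Then $\tau_i$ and $\tau_j$ have a common prefix $\sigma$ of length $s$ and differ at $s$. We say that $e$ has *answered* $j$ by stage $y>s$ if:

- in (a), $c_e(\tau_i|y)>c_e(\sigma)$ or $c_e(\tau_j|y)>c_e(\sigma)$;
- in (b), $c_e(\tau_j|y)>c_e(\sigma)$, or $F_e(\sigma)$ is an index $u$ with $j\preceq u$.

Call $e$ *responsive* if it eventually answers every activated index. If $F_e$ identifies the class, then $e$ is responsive. In (a), one hypothesis cannot be correct for both functions. In (b), an index $u$ with $j\not\preceq u$ has $\tau_u(s)\ne\tau_j(s)$.

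From stage $k$ on, let $A_k$ be the set of those $e<k$ that have so far answered all indices activated before stage $k$. This set only grows. A responsive $e$ eventually enters every $A_k$ with $k>e$. Any other $e$ enters only finitely many $A_k$.

**Runs.** The slots will be divided into consecutive finite blocks $1,2,\ldots$, and each block into *runs*. A run of block $k$ consists of $2^L-1$ consecutive *cells* of $k+1$ slots each, where $L$ is specified below.

When a run is opened, all its cells are free and it receives a *tip*. The initial tip is $0$ or an index activated in an earlier block. A *step against* $A\subseteq\{0,\ldots,k-1\}$ proceeds as follows.

1. Let $i$ be the tip. Activate $j=i+2^p$ for a slot $p$ of the middle free cell.
2. Wait until every $e\in A$ has answered $j$.
3. Either *advance*, making $j$ the tip and keeping free only the free cells above this cell, or *stay*, retaining the tip and keeping free only the free cells below it.

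An interrupted step counts as staying. A run has room for $L$ steps. The slots of its advancing steps increase with time, and **all of them are lower than the slots of its staying steps**.

A *series* is a sequence of steps of one run against a fixed set $A$. Its choices are made by the following rules, adapted from [1, Theorems 21 and 22]. As above, $\sigma$ is the common prefix of $\tau_i$ and $\tau_j$.

- In (a), use the first slot of the cell. If the wait ends at stage $y$, let $D=\{e\in A:c_e(\tau_j|y)>c_e(\sigma)\}$. Advance at the first, third, fifth, ... occurrence of this set $D$ in the series, and stay at its other occurrences.
- In (b), choose $p$ so that $i+2^p\not\preceq F_e(\sigma)$ for all $e\in A$, and always advance. Each $e$ excludes at most one of the $k+1$ slots.

The *score* of a run for $e$, measured between steps at stage $y$, is $c_e(\tau_i|y)$, where $i$ is the tip. It never decreases.

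**Lemma 6.** *Let $e\in A$. Suppose the first $\ell$ steps of a series in block $k$ are completed, and $a$ of them advance. Then they raise the score for $e$ by at least $\max\{\ell/\kappa,a\}-2^k$.*

*Proof.* In (b), every step raises the score. In (a), advancing raises it if $e\in D$, and staying raises it if $e\notin D$. Pair the successive occurrences of each $D$. Every pair contains one advance and raises the score. At most $2^k$ steps are unpaired. □

**Blocks.** Let $P_k$ be the number of slots in the blocks before block $k$, and put
$$R_k=(k+1)(k+2P_k+1),\qquad \lambda_k=k(P_k+2^{k+2}).$$
Block $k$ consists of runs numbered $R_k,\ldots,2,1$ **in this order**, with $L=\lambda_k^{2R_k}$. Thus run 1 has the highest slots.

Block $k$ starts at stage $k$. It is restarted whenever $A_k$ grows or an earlier block begins or ends a step. A restart interrupts the work in progress but retains all runs. After its start and after each restart, the block performs one *round* against each of the sets
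$$A_k\cap[0,h),\qquad h=0,1,\ldots,k,$$
in this order, and then becomes idle.

The rounds of a block are numbered $1,2,\ldots$ over its whole history, including interrupted rounds. Round $r$ against $A$ is as follows.

1. Open run $r$. Its initial tip is the present tip of run 1 of block $k-1$, or $0$ if there is none.
2. For $i=1,\ldots,r$ in turn, perform a series against $A$ on run $i$, until that run has made $\lambda_k^{2r-i}$ steps in total.

The blocks are dovetailed so that each gets infinitely many turns and at most one index is activated per stage. Block $k$ is restarted at most $k+2P_k$ times. It therefore begins at most $R_k$ rounds, and the reserved space suffices.

After the last restart, the round against the empty set is completed. Hence block $k$ uses at least $\lambda_k$ slots, and $U$ is infinite.

**Verification.** Fix a responsive $e$. For all large $k$, the final set $A_k\cap[0,e]$ contains $e$ and consists of responsive numbers. After the last restart, the rounds with $h\le e+1$ are therefore completed.

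Let $r$ be the last completed round of block $k$. Both round $r$ and round $r+1$, if it begins, come after the last restart and are against sets containing $e$. At most one step waits forever, and we count it as staying. If round $r+1$ never begins, regard run $r+1$ as opened after round $r$ and left empty.

Write $\lambda=\lambda_k$. For $1\le i\le r+1$, let $\ell_i$ be the final number of used slots in run $i$. Let $M_i$ be the final number of active indices that precede this run, including $0$. Below, $o(\cdot)$ refers to $k\to\infty$ and is uniform in $i$.

**Lemma 7.** *For $1\le i\le r+1$:*

1. *$F_e$ makes at least $a-o(M_i)$ mindchanges on the function activated by the $a$-th advance of run $i$.*
2. *$F_e$ makes at least $(1-o(1))(M_i+\ell_i)/\kappa$ mindchanges on the function at the final tip of run $i$.*

*Proof.* For $i\le r$ we have
$$\ell_i\ge\lambda^{2r-i},\qquad \ell_i\ge\lambda\ell_{i+1}.$$
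The first inequality holds because round $r$ is completed. For the second, suppose round $r+1$ makes a step on run $i+1$. It has then finished run $i$, so $\ell_i=\lambda^{2r+2-i}$, while $\ell_{i+1}\le\lambda^{2r+1-i}$. If it makes no such step, then $\ell_{i+1}\le\lambda^{2r-i-1}$. It follows that
$$M_i\le P_k+1+\frac{\ell_i}{\lambda-1}=o(\ell_i)\qquad(i\le r).\tag{1}$$

Before round $r$, run $i$ makes no steps if $i\ge r$. If $i<r$, it makes at most $\lambda^{2r-2-i}\le\ell_{i+1}/\lambda\le M_i/\lambda$ steps. Its later steps form at most two series against sets containing $e$, with at most one unfinished step. The total loss in applying Lemma 6 to the run is thus at most
$$M_i/\lambda+2^{k+1}+1.$$
This is $o(M_i)$, since $M_i\ge\lambda_{k-1}\ge(k-1)2^{k+1}$.

This proves part 1. It also shows that the completed steps of run $i$ raise its score by at least $\ell_i/\kappa-o(M_i)$. Together with (1), this proves part 2 for $i\le r$.

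Apply the last estimate to run 1 of block $k-1$. After its last completed step, its score is at least $(1-o(1))M_{r+1}/\kappa$. Run $r+1$ of block $k$ is opened later with the same tip, so it starts with at least this score. Adding its own gain proves part 2 for $i=r+1$. □

Let the $n$-th active index lie in run $i$ of block $k$, and write $n=M_i+a$ with $1\le a\le\ell_i$. As $n$ tends to infinity, so does $k$.

If $a$ exceeds the number of advances of the run, its final tip is among the first $n$ active indices. Part 2 then gives $n/\kappa-o(n)$ mindchanges.

Otherwise the $n$-th active index comes from the $a$-th advance. Apply part 1 to it, and part 2 to the preceding run. (For $i=r+1$, the preceding run is run 1 of block $k-1$.) On one of the first $n$ distinct functions, $F_e$ makes at least
$$\max\{a,M_i/\kappa\}-o(n)\ge\frac{n}{\kappa+1}-o(n)$$
mindchanges. □

**Corollary 8.** *On the class of Theorem 5(a), every predicting strategy $F$ satisfies $F^{NV}_{U,\tau}(n)\ge n/3-o(n)$.*

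*Proof.* Apply Lemma 4. □

## 4 Improved Inference Algorithms

**Theorem 9.** *For every enumerated class $(U,\tau)$ and every $\varepsilon>0$, there is a strategy $G$ predicting $U$ such that*
$$G^{NV}_{U,\tau}(n)\le\left(\tfrac13+\varepsilon\right)n$$
*for infinitely many $n$.*

The proof has two parts. Lemma 12 constructs predictors from any schedule for inspecting the numbering. Lemma 13 shows that some schedule gives the required bound. We first introduce the objects common to both.

**The tree of first occurrences.** A *node* is an index $j$ such that $\tau_j\ne\tau_i$ for all $i<j$. For a node $j>1$, let $x(j)$ be the largest $x$ such that $\tau_j|x=\tau_i|x$ for some $i<j$. The least such $i$, for $x=x(j)$, is the *parent* $p(j)$. Put $x(1)=-1$. The parent is a node, and $x(p(j))<x(j)$.

For $f\in U$, the *current node* at position $x$ is the least $i$ with $\tau_i|x=f|x$. If $f=\tau_u$ for a node $u$, the current node travels along the path from the root $1$ to $u$. It *enters* a node $j$ of this path when $f(x(j))$ is read.

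Put $T(j)=\max\{j,x(j)+1\}$. Both $j$ and $T(j)$ increase strictly along paths. The nodes *known at stage $s$* form the set
$$X_s=\{j\text{ a node}:T(j)\le s\}=\{1\le j\le s:\tau_j|s\ne\tau_i|s\text{ for all }i<j\}.$$
This set is computable from $s$ and closed under parents. Let $N_s(v)$ be the number of its elements not exceeding $v$, and let $N(v)=\lim_sN_s(v)$. The nodes up to $v$ give exactly the first $N(v)$ distinct functions.

**Boundaries.** Fix an integer $K\ge1$. We define finite sets $B_0\subseteq B_1\subseteq\cdots$ of *boundaries*, starting with $B_0=\{0\}$. The *windows* of such a set are the intervals $(a,b]$ between consecutive boundaries, and the interval after the last boundary.

To obtain $B_s$ from $B_{s-1}$, repeat the following as long as possible: take the leftmost window with at least $2K$ elements of $X_s$, and make the $K$-th of these a boundary. Then $B_s\subseteq[0,s]$, the union of the $B_s$ is infinite, and consecutive boundaries $b<b^+$ of $B_s$ satisfy
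$$K\le N_s(b^+)-N_s(b)<2K.\tag{2}$$

**Definition 10.** Let $\kappa\in\{1,2\}$ and $\mu\ge0$. A *$(\kappa,\mu)$-profile* is a function $W_s(v)$ with values in $\mathbb N$, nondecreasing in $s$ and $v$, such that $W_s(0)=0$ and the following hold.

**(P1)** For $a\le b$, we have $W_s(b)-W_s(a)\le N_s(b)-N_s(a)$.

**(P2)** For $s\le z$ and $a<b$ in $B_s$,
$$N_z(b)-N_z(a)\ge N_s(b)-N_s(a)+\kappa\bigl(W_z(b)-\max\{W_z(a),W_s(b)\}\bigr)-\mu.$$

A *schedule* is an infinite recursive set $S=\{s_1<s_2<\cdots\}$ of positive integers. We put $s_0=0$ and call the sets $X_{s_q}\setminus X_{s_{q-1}}$ its *periods*. A profile is *$H$-slow on $S$* if $W_{s_q}(v)\le W_{s_{q-1}}(v)+H$ for all $q\ge1$ and all $v$.

By (P1), $W_s(v)\le N_s(v)$. In particular, $W(v)=\lim_sW_s(v)$ exists. The maximum of two $(\kappa,\mu)$-profiles is again one: in each condition, use the profile attaining the maximum at $b$, at stage $s$ for (P1) and at stage $z$ for (P2).

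Our profiles come from marking nodes. Given a marking, let $w(j)$ be the number of marked nodes on the path to $j$, including $j$. Put
$$W_s(v)=\max\{w(j):j\in X_s,\ j\le v\},\qquad\max\emptyset=0.\tag{3}$$

**Lemma 11.** *Formula (3) defines a $(1,0)$-profile. It is $H$-slow on $S$ if every path has at most $H$ marked nodes in each period.*

*Proof.* On any path, the nodes up to $a$ form an initial part, and so do the nodes in $X_s$. This gives (P1) and slowness.

For (P2), let $d=W_z(b)-\max\{W_z(a),W_s(b)\}$. We may assume $d>0$. Take a path in $X_z\cap[1,b]$ with $W_z(b)$ marked nodes, and let $j_1,\ldots,j_d$ be the last $d$ of them. Since $w(j_1)$ exceeds both $W_z(a)$ and $W_s(b)$, we have $j_1>a$ and $j_1\notin X_s$. Thus all $d$ nodes lie in $(X_z\setminus X_s)\cap(a,b]$. □

**Lemma 12.** *Let $1\le m\le K$. Choose $H$ so that $2+\log_2(r(r+1))\le r/m$ for all $r>H$. For every schedule $S$, there are a recursive $(2,m+1)$-profile $W$, which is $H$-slow on $S$, and strategies $G_1,\ldots,G_m$ predicting $U$, such that for all $v\ge1$*
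$$\min_{1\le\theta\le m}(G_\theta)^{NV}_{U,\tau}(N(v))\le W(v)+\frac{3N(v)}m.$$

*Proof.* The *rank* of a node is its position in the increasing list of its period, starting from 1. A node is *crowded* if its rank exceeds $H$. A node $j>1$ is *close* if $j$ and $p(j)$ lie in the same window of $B_{T(j)}$. It is *eligible* if it is close and neither it nor its parent is crowded.

Let $i$ be the current node for $f$ at position $x$. Call $x$ a *fork* if $i$ has an eligible child $j$ with $x(j)=x$. The least such $j$ is the *rival* at this fork.

Forks and rivals are computable from $f|x$. Indeed, find a stage $s$ at which there is a boundary $b\ge i$. A child $j>s$ is separated from $i$ by $b\in B_{T(j)}$, so it is not close. All remaining candidates belong to $X_{\max\{s,x+1\}}$.

While reading $f$, keep a counter $c\in\{0,\ldots,m\}$, initially $0$. It changes only at forks. If $f$ enters the rival, replace $c$ by $\min\{c+1,m\}$. If $f$ remains at the current node, replace $c$ by $\max\{c-1,0\}$. If $f$ enters another child, leave $c$ unchanged.

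**The strategy $G_\theta$.** On input $f|x$, find the current node $i$.

1. If $i$ is crowded, let the nodes of its period that are consistent with $f|x$ vote on $f(x)$. A node of rank $r$ has weight $1/(r(r+1))$. Output the least value of largest total weight.
2. If $x$ is a fork with rival $j$ and $c\ge\theta$, output $\tau_j(x)$.
3. In all other cases, output $\tau_i(x)$.

**The marking.** For an eligible node $j$, the position $x(j)$ is a fork of $\tau_j$. Mark $j$ if it is not the rival there, or if it is the rival and entering it increases the counter. In the second case, the new counter value is the *colour* of $j$. These events depend only on $\tau_j|(x(j)+1)$, so they are the same for all functions whose paths pass through $j$.

Define $W$ by (3). It is recursive. A period has at most $H$ marked nodes, so $W$ is $H$-slow on $S$.

**Property (P2).** Take $d>0$ and $j_1,\ldots,j_d$ as in the proof of Lemma 11. Consider the forks $x$ of $\tau_{j_d}$ with $x(j_1)<x\le x(j_d)$.

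Suppose $d'$ of the nodes $j_2,\ldots,j_d$ have a colour. At these forks the counter increases $d'$ times, so it decreases at least $d'-m$ times. The function avoids the rival at each decrease, and also when it enters one of the $d-1-d'$ marked nodes without a colour. Hence it avoids at least $d-1-m$ rivals. These are distinct and lie off its path.

Each such rival $j$ is a descendant of $j_1$, so $j>a$ and $T(j)>s$. Since $j$ is close, $p(j)\le b$ and $b\in B_{T(j)}$, we have $j\le b$. Moreover, $j\le b\le s\le z$ and $x(j)\le x(j_d)<z$, so $j\in X_z$.

Together with $j_1,\ldots,j_d$, we have found at least $2d-m-1$ elements of $(X_z\setminus X_s)\cap(a,b]$. This is (P2) with $\kappa=2$ and $\mu=m+1$.

**The errors.** Let $f=\tau_u$ for a node $u\le v$. We divide the errors of $G_\theta$ into three groups.

*Errors made at a crowded node or on entering one.* The crowded nodes of one period that lie on the path to $u$ are consecutive on it. Let the last of them be $i^*$, of rank $r>H$. The total voting weight is initially at most 1, and each wrong vote removes at least half of it. The node $i^*$ remains consistent until $f$ leaves it.

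Allow one error for entering this part of the path and one for leaving it. The period then contributes at most $2+\log_2(r(r+1))\le r/m$ errors. It has at least $r$ nodes up to $v$. Summing over periods gives at most $N(v)/m$ errors.

*Errors on entering a node $j$ that is not close.* Here the interval $[p(j),j)$ contains a boundary. Along the path these intervals are disjoint. By (2), there are at most $N(v)/K\le N(v)/m$ such errors.

*The remaining errors.* Now $f$ either remains at a node that is not crowded or enters an eligible node. An error can then occur only at a fork, in one of three ways:

- $f$ enters a marked node without a colour;
- $f$ enters the rival while $c<\theta$, and thus enters a node of colour at most $\theta$;
- $f$ remains at the current node, and the counter decreases from a value at least $\theta$.

The counter starts at $0$, so it decreases from any value at most as often as it increases to that value. Errors of the third kind are therefore no more numerous than the nodes of colour at least $\theta$ on the path. Altogether this group has at most $w(u)+C_\theta(v)$ errors, where $C_\theta(v)$ is the number of all nodes up to $v$ of colour $\theta$.

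In particular, every $G_\theta$ predicts $U$. For each $v$, some $\theta$ has $C_\theta(v)\le N(v)/m$. This choice is independent of $u$, which proves the lemma. □

**Lemma 13.** *Fix $\kappa,\mu,H$ and $K$ with $\eta=\mu/K<1/8$. Suppose that to each schedule $S$ there corresponds a recursive $(\kappa,\mu)$-profile $W^S$ that is $H$-slow on $S$. Then some schedule $S$ satisfies*
$$\liminf_{v\to\infty}\frac{W^S(v)}{N(v)}\le\frac1{\kappa+1-4\eta}.$$

*Proof.* Suppose not. We define schedules $S_1\supseteq S_2\supseteq S_3$ and obtain a contradiction from the failure of these three.

Choose a schedule $S_1$ and a recursive sequence $v_1<v_2<\cdots$ such that the $q$-th element $s$ of $S_1$ satisfies
$$v_q\in B_s,\qquad N_s(v_q)\ge q^2.$$
This is possible by (2), since there are infinitely many boundaries.

Given $S_k$, write $W^k=W^{S_k}$. By our assumption, there are a rational $\delta_k>4\eta$ and a natural number $C_k$ such that
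$$N(v)\le(\kappa+1-\delta_k)W^k(v)+C_k\qquad\text{for all }v.$$
For $k=1,2$, let the $q$-th element of $S_{k+1}$ be the least $y\in S_k$, beyond those already chosen, such that
$$N_y(v)\le(\kappa+1-\delta_k)W^k_y(v)+C_k\qquad\text{for all }v\le v_q.\tag{4}$$
The finitely many quantities in (4) eventually reach their limits. So the search ends, and $S_{k+1}$ is a schedule.

Put
$$\delta=\min\{\delta_1,\delta_2,\delta_3,\tfrac12\},\qquad C=\max_kC_k,\qquad t_0=C+2K+H,\qquad\Lambda=80/\delta^2.$$
Then $\eta\le\delta/4$. Let $V^k=\max\{W^k,\ldots,W^3\}$. These are profiles with $V^1\ge V^2\ge V^3$. Since the schedules are nested, $V^k$ is $H$-slow on $S_k$.

Fix a large $q$, to be chosen at the end. Let $v^*=v_q$, and let $s^*$ be the $q$-th element of $S_3$. From now on, **all stages are at least $s^*$, all boundaries considered are at most $v^*$, and $t\ge t_0$**. At every such stage $v^*$ is a boundary. Write $n_s=N_s(v^*)$.

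Call a profile $W$ *large at $z$* if
$$N_z(v)\le(\kappa+1-\delta)W_z(v)+C\qquad\text{for all }v\le v^*.$$
By (4), $V^1$ is large at the stages in $S_2$, and $V^2$ is large at those in $S_3$. The profile $V^3$ is large at all sufficiently late stages.

For $s\le z$ and $b\in B_s$, define
$$E^W_{s,z}(b)=N_z(b)-(1-\eta)N_s(b)-\kappa W_z(b).$$
The pair $(s,z)$ is *$(W,t)$-fresh* if $E^W_{s,z}(b)\ge-t$ for all these $b$. Informally, the nodes found after stage $s$ suffice to pay for nearly all of $W_z$, at $\kappa$ nodes per unit.

By (2), $\eta(N_s(b)-N_s(a))\ge\mu$ for any $a<b$ in $B_s$. Applying (P2), first with $a=0$ and then to consecutive boundaries $b<b^+$, gives
$$E^W_{s,z}(b)\ge-\kappa W_s(b),\tag{5}$$
$$W_s(b^+)\le W_z(b)\ \Longrightarrow\ E^W_{s,z}(b^+)\ge E^W_{s,z}(b).\tag{6}$$
Inequality (5) is trivial for $b=0$.

The next proposition shows that a fresh pair multiplies the number of known nodes. The two after it allow a fresh pair to be split.

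**Proposition 14.** *If $W$ is large at $z$, the pair $(s,z)$ is $(W,t)$-fresh, and $n_s\ge12t$, then $n_z\ge\frac32n_s$.*

*Proof.* Since $\kappa+1-\delta\le2\kappa$, we have $\kappa W_z(v^*)\ge(n_z-C)/2$. Freshness at $v^*$ gives $n_z-\frac78n_s\ge(n_z-C)/2-t$. Hence $n_z\ge\frac74n_s-3t\ge\frac32n_s$. □

**Proposition 15.** *Let $W$ be large at $z$, let $s\le z$, and put*
$$\Phi(b)=N_z(b)-(1-\eta)W_s(b)-\kappa W_z(b).$$
*Suppose $a\in B_s$ satisfies $\Phi(a)\ge-2t$ and $W_z(a)\ge4t/\delta$. Then $E^W_{s,z}(b)\ge-\kappa W_s(a)$ for all $b\in B_s$.*

*Proof.* For $b\le a$, use (5). Now let $a\le b<v^*$ and assume $\Phi(b)\ge-2t$. Largeness gives
$$(1-\eta)W_s(b)\le(1-\delta)W_z(b)+C+2t.$$
Add $\eta W_s(b)\le\frac\delta4W_z(b)$, and use (P1) and (2). We obtain
$$W_s(b^+)\le W_s(b)+2K\le\left(1-\tfrac{3\delta}4\right)W_z(b)+3t\le W_z(b).$$
By (6), $E^W_{s,z}(b^+)\ge E^W_{s,z}(b)$. The difference $\Phi-E^W_{s,z}=(1-\eta)(N_s-W_s)$ is nondecreasing by (P1), so also $\Phi(b^+)\ge-2t$.

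By induction, $E^W_{s,z}$ is nondecreasing from $a$ on. Apply (5) at $a$. □

**Proposition 16.** *Let $V\ge W$ be profiles and let $s\le y\le y'\le z$. Suppose that $V$ is large at $y$, that $W$ is large at $z$, and that $W_{y'}\le W_y+H$. If $(s,z)$ is $(W,t)$-fresh, then $(s,y)$ is $(V,\Lambda t)$-fresh or $(y',z)$ is $(W,\Lambda t)$-fresh.*

*Proof.* Let $a$ be the least boundary in $B_s$ with $N_s(a)\ge13t/\delta$, or let $a=v^*$ if there is none. By (2), $N_s(a)\le14t/\delta$. By (5), $E^V_{s,y}\ge-28t/\delta$ at all boundaries up to $a$.

If $V_s(b^+)\le V_y(b)$ for all $b\in B_s$ with $a\le b<v^*$, then (6) extends this bound to all boundaries. The first alternative follows.

Otherwise let $b$ be the first exception. Then $N_s(b)\ge13t/\delta$, the bound $E^V_{s,y}(b)\ge-28t/\delta$ still holds, and
$$V_y(b)<V_s(b^+)\le N_s(b)+2K.\tag{7}$$
Using (7) and the largeness of $V$, we get
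$$-\frac{28t}\delta\le E^V_{s,y}(b)\le(1-\delta)V_y(b)+C-(1-\eta)\bigl(V_y(b)-2K\bigr)\le-\frac{3\delta}4V_y(b)+t.$$
Thus $V_y(b)\le39t/\delta^2$. Since $W_{y'}(b)\le V_y(b)+H$, this estimate and (7) give
$$W_{y'}(b)\le40t/\delta^2,\qquad W_{y'}(b)\le N_s(b)+t.$$
The second inequality and the freshness of $(s,z)$ yield
$$N_z(b)-(1-\eta)W_{y'}(b)-\kappa W_z(b)\ge E^W_{s,z}(b)-t\ge-2t.$$
Also, $W_z(b)\ge(N_z(b)-C)/3\ge4t/\delta$.

Proposition 15 therefore applies to the pair $(y',z)$ at the boundary $b\in B_{y'}$. It gives $E^W_{y',z}\ge-\kappa W_{y'}(b)\ge-\Lambda t$ at all boundaries of $B_{y'}$. □

For $k\in\{1,2\}$, $\gamma>1$ and $Q\ge12$, let $\mathcal A_k(\gamma,Q)$ denote the following assertion:

> For all $t\ge t_0$ and all $s\le y$ in $S_{k+1}$, if $(s,y)$ is $(V^k,t)$-fresh and $n_s\ge Qt$, then $n_y\ge\gamma n_s$.

Proposition 14 gives $\mathcal A_1(3/2,12)$.

**Proposition 17.** *Let $k\in\{2,3\}$ and assume $\mathcal A_{k-1}(\gamma,Q)$. Let $s\le z$ belong to $S_k$. Suppose that $V^k$ is large at $z$, that $(s,z)$ is $(V^k,t)$-fresh, and that $n_s\ge Q\Lambda t$. Then there is $y'\in S_k$ with $s<y'<z$ such that $n_{y'}\ge\gamma n_s$ and $(y',z)$ is $(V^k,\Lambda t)$-fresh.*

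*Proof.* Let $y$ be the last element of $S_k\cap[s,z]$ with $n_y<\gamma n_s$. Let $y'$ be its successor in $S_k$ if $y<z$, and let $y'=z$ otherwise.

By $\mathcal A_{k-1}(\gamma,Q)$, the pair $(s,y)$ is not $(V^{k-1},\Lambda t)$-fresh. Proposition 16, with $V=V^{k-1}$ and $W=V^k$, shows that $(y',z)$ is $(V^k,\Lambda t)$-fresh.

Since $n_{y'}\ge12\Lambda t$, Proposition 14 gives $n_z\ge\frac32n_{y'}$. Hence $y'<z$. So $y'$ is the successor of $y$, and $n_{y'}\ge\gamma n_s$. □

Choose $\ell$ with $(3/2)^\ell\ge\Lambda$, and put $Q=12\Lambda^\ell$. Suppose that $s\le z$ lie in $S_3$, that $(s,z)$ is $(V^2,t)$-fresh, and that $n_s\ge Qt$. Since $V^2$ is large at $z$, we can apply Proposition 17 with $k=2$ and $\mathcal A_1(3/2,12)$ a total of $\ell$ times, with parameters $t,\Lambda t,\ldots,\Lambda^{\ell-1}t$. This gives $n_z\ge(3/2)^\ell n_s$. We have proved $\mathcal A_2(\Lambda,Q)$.

None of $t_0,H,\Lambda,Q$ depends on $q$. Choose $q$ so large that
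$$q^2\ge Q\Lambda(t_0+2qH),$$
and put $t=t_0+2qH$. Take $z\in S_3$, $z\ge s^*$, at which $V^3$ is large. Slowness gives $V^3_{s^*}\le qH$, so $(s^*,z)$ is $(V^3,t)$-fresh by (5). Moreover, $n_{s^*}\ge q^2\ge Q\Lambda t$.

Apply Proposition 17 with $k=3$ and $\gamma=\Lambda$. It replaces $s^*$ by a later stage below $z$. The parameter $t$ is multiplied by $\Lambda$, and the number of known nodes up to $v^*$ is multiplied by at least $\Lambda$. All hypotheses of the proposition therefore hold again. Repeating this produces an infinite increasing sequence of stages below $z$, a contradiction. This proves Lemma 13. □

*Proof of Theorem 9.* Choose an integer $m>8$ with
$$\frac1{3-4/m}+\frac3m<\frac13+\varepsilon,$$
and put $K=m(m+1)$. The profiles of Lemma 12 satisfy the assumptions of Lemma 13 with $\kappa=2$ and $\eta=1/m$. For the schedule supplied by Lemma 13, there are infinitely many $v$ with
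$$\min_\theta(G_\theta)^{NV}_{U,\tau}(N(v))\le\left(\tfrac13+\varepsilon\right)N(v).$$
One value of $\theta$ works for infinitely many of these $v$. Since $N(v)\to\infty$, the strategy $G_\theta$ is as required. □

**Corollary 18.** *For every enumerated class and every $\varepsilon>0$, some strategy $F$ identifying Gödel numbers satisfies $F^{EX}_{U,\tau}(n)\le(1/3+\varepsilon)n$ for infinitely many $n$.*

*Proof.* Combine Theorem 9 with Lemma 4. □

Lemma 13 also applies to $\tau$-indices, and here no $\varepsilon$ is lost.

**Theorem 19.** *For every enumerated class, some strategy $F$ identifying $\tau$-indices satisfies*
$$F^\tau_{U,\tau}(n)\le\frac n2+o(n)$$
*for infinitely many $n$.*

*Proof.* Take $K=1$. Given a schedule $S$, mark the nodes whose parents belong to earlier periods. By Lemma 11, formula (3) gives a recursive $(1,0)$-profile $W^S$ that is 1-slow on $S$.

On $f|x$, the strategy outputs $1$ if $x<s_1$. Otherwise it finds the largest $s_q\le x$ and outputs the last node in $X_{s_q}$ on the path to the current node.

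Let $f=\tau_u$ for a node $u$. Every node $j\in X_{s_q}$ on the path to $u$ has $x(j)<s_q\le x$, so it has already been reached. The hypothesis is therefore the last node in $X_{s_q}$ on the whole path to $u$. These hypotheses converge to $u$ with at most $w(u)+1$ mindchanges. Hence
$$F^\tau_{U,\tau}(N(v))\le W^S(v)+1.$$
Lemma 13, with $\kappa=1$ and $\eta=0$, gives a schedule for which $\liminf_nF^\tau_{U,\tau}(n)/n\le1/2$. □

## 5 Finite and Infinite Sets of Strategies

Sections 3 and 4 together give
$$\sup_{(U,\tau)}\ \inf_F\ \liminf_{n\to\infty}\frac{F^{I}_{U,\tau}(n)}n=\begin{cases}1/3&\text{for }I=NV\text{ and }I=EX,\\[2pt]1/2&\text{for }I=\tau,\end{cases}$$
where $F$ ranges over the strategies that succeed on $U$. Each supremum is attained by a class of 0-1 valued functions.

A *uniform* strategy receives a program for the numbering as an additional input. Theorems 21 and 22 of [1] state that, for any finite set of uniform strategies, there is an infinite class on which each successful member needs $n/2-o(n)$ mindchanges for Gödel numbers, respectively $n-o(n)$ for $\tau$-indices, for all $n$.

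Our upper bounds are consistent with those theorems because our strategies come from an infinite family. The proof of Lemma 13 shows that one of $S_1,S_2,S_3$ works, where $S_{k+1}$ is needed only if $S_k$ fails. Its definition uses constants $\delta_k,C_k$ that witness this failure, and with wrong constants the search in (4) may not end. Apart from finitely many such rational parameters, the constructions are uniform in $\tau$. Listing all parameter values gives a single recursive sequence of uniform strategies that contains a suitable member for every class and every $\varepsilon$.

One endpoint question remains open. For prediction and for Gödel numbers, our strategy depends on $\varepsilon$. We do not know whether every class has a single strategy with complexity at most $n/3+o(n)$ for infinitely many $n$.
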